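# How much feedback does a sigmoid NARX network need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siegelmann, Horne and Giles proved that a NARX network, which feeds back a single signal, can exactly simulate any fully connected recurrent network with a linear slowdown. Their activation function must be constant on a half–line, which excludes the logistic sigmoid and tanh. We ask how many signals must be fed back when these two functions are used.

For almost every fully connected network with $N$ nodes, a NARX network built on a Multilayer Perceptron needs $N$ feedback lines, whatever its width, depth, number of taps and slowdown. If connections may skip layers, the number is exactly $\lceil N/2\rceil$. Both lower bounds hold for binary inputs, and even for a single infinite trajectory under constant input. With skip connections the answer also depends on the arithmetic of the recurrent weights. If these are rational, one line always suffices, with slowdown $6(N+2)^2$. If they may involve $\sqrt2$, then $N/2$ lines can be necessary.

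## 1 Introduction

A nonlinear system can be described by internal states, or by an equation relating its output to recent inputs and outputs. Under observability assumptions, the first description can be converted locally into the second [8, 9]. For neural networks the second description is the *NARX network*,

$$y(t)=\Psi\big(u(t-n_u),\dots,u(t),\,y(t-n_y),\dots,y(t-1)\big),$$

where $\Psi$ is a Multilayer Perceptron (MLP).

Siegelmann, Horne and Giles [11] obtained a global and exact conversion by allowing extra time. Their NARX network writes the $N$ states of a fully connected network one after another on its output line, and drives a hidden node into saturation whenever that node is not wanted. This requires a bounded, one–side saturated (BOSS) activation function. To include the logistic sigmoid, they set its far tail to zero.

It is tempting to regard this truncation as a technical convenience, since it changes the sigmoid by as little as one likes. We show that the theorem is false without it. We then measure the failure by letting the NARX network feed back $m$ signals, and asking for the least $m$ that permits a simulation with some constant slowdown. The answers are as follows.

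| Recurrent weights | $\Psi$ is an MLP | $\Psi$ may skip layers |
|---|---|---|
| algebraically independent (almost all) | $N$ | $\lceil N/2\rceil$ |
| rational | $N$ in the worst case | $1$ suffices |
| in $\mathbb Q(\sqrt2)$, $N$ even | $N$ in the worst case | at least $N/2$ in the worst case |

Both values in the first row are attained with no slowdown. For almost every sigmoid network, therefore, extra time does not save a single feedback line.

The closest work since [11] is that of Magen, Joshi and Vardi [10], who simulate feedforward circuits by one autoregressive neuron. Their simulation is exact for activations that vanish on a half–line and approximate for the sigmoid. Stelzer and Yanchuk [12] emulate recurrent networks by one delay equation, using weights that vary in time. Emami et al. [4] found a different exact equivalence, between contractive and unitary networks, that holds for ReLU and fails for the sigmoid. Identifiability theorems [1, 5, 13, 15] compare two networks of the same kind on real inputs. To our knowledge, no lower bound on the feedback of a sigmoid simulator with unrestricted size and slowdown was known.

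Several ideas in our proofs are borrowed. Proving linear independence of tanh nodes by locating poles is the method of [5, 15]. We combine it with Ax's theorem [2] and a predimension argument that is standard for exponential fields [7]. The use of additive maps that are not real–linear is in the spirit of Dehn [3]. Our one–line construction spaces its signals so that shifted copies do not collide, as is done with Sidon sets in [10].

## 2 Recurrent Neural Network Models

Throughout, $\sigma=\tanh$, applied to vectors coordinatewise. A fully connected network $\mathcal F$ with $N$ nodes has an initial state $x(0)\in\mathbb R^N$ and evolves by

$$x(t+1)=\sigma\big(Ax(t)+bu(t)+c\big),\qquad y(t)=x_1(t+1). \tag{1}$$

The logistic sigmoid equals $(1+\tanh(v/2))/2$. An affine change of variables therefore turns a logistic network into (1), with $A$ replaced by $A/4$, and all our results carry over.

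A *network function* is computed by finitely many nodes, each of which applies $\sigma$ to its *net input*. The net input is an affine combination of the arguments and of earlier nodes. The values of the function are affine combinations of the arguments and the nodes. The function is *layered* if it has the form $\ell_L\circ\sigma\circ\ell_{L-1}\circ\cdots\circ\sigma\circ\ell_0$, with affine maps $\ell_i$ and $L\ge1$. This covers MLPs of any depth, with linear or sigmoid output nodes.

**Definition 1** A *NARX network $\mathcal N$ with $m$ lines* is a system

$$\begin{aligned}
w(k)&=\Psi\big(\tilde u(k-n_u),\dots,\tilde u(k),\,w(k-n_w),\dots,w(k-1)\big)\in\mathbb R^m,\\
\tilde y(k)&=\Phi\big(\tilde u(k-n_u),\dots,\tilde u(k),\,w(k-n_w),\dots,w(k-1)\big)\in\mathbb R,
\end{aligned}$$

where $\Psi$ and $\Phi$ are network functions and the initial contents of the taps are fixed. It is *layered* if $\Psi$ is. It *simulates* $\mathcal F$ on a set of input sequences, with slowdown $P\ge1$ and latency $d\ge0$, if for each $u$ in the set the input $\tilde u(k)=u(\lfloor k/P\rfloor)$ produces

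$$\tilde y(Pt+d)=y(t)\qquad\text{for all }t\ge0. \tag{2}$$

$\square$

The networks of [11] have $m=L=1$ and $\Phi=\Psi$. We do not require $\mathcal N$ to represent the states of $\mathcal F$ in any way.

**Definition 2** A set of input sequences is *rich* for $\mathcal F$ if all its members are eventually equal to the same constant $u^*$, and the states of $\mathcal F$ at times from which the input stays at $u^*$ form an infinite set. $\square$

A single sequence can be rich. If $A$ is invertible and $b\ne0$, then the binary sequences with finitely many ones form a rich set, for every $x(0)$. Indeed, both transition maps are injective. If the set $X$ of reachable states were finite, both would permute it. This would give $AX+b=AX$, which is impossible for a finite nonempty set.

**Definition 3** The matrix $A$ is *nondegenerate* if

i. its $N$ eigenvalues $\alpha_i$ are nonzero, and $\alpha_i/\alpha_j$ is not a root of unity for $i\ne j$;

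ii. no left or right eigenvector is orthogonal to a nonzero vector of $\{-1,0,1\}^N$. $\square$

Given (i), condition (ii) says that each such vector is cyclic for $A$ and $A^{\mathsf T}$. Degenerate matrices thus lie in the zero sets of countably many nonzero integer polynomials. In particular, a matrix whose entries are algebraically independent over $\mathbb Q$ is nondegenerate.

There are also integer examples for every $N\ge2$, such as the companion matrix of $\lambda^N-2\lambda-2$. This polynomial is irreducible, which gives (ii). It has a unique root of largest modulus, and every root is Galois conjugate to that one, which gives (i).

Finally, a *conjugate* of $A$ is a matrix $\varphi(A)$, where $\varphi$ is an embedding into $\mathbb C$ of the field generated by the entries of $A$, applied entrywise.

## 3 Main results

The following two bounds hold for every slowdown and latency, and for arbitrary real weights in $\mathcal N$.

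**Theorem 1** If $A$ is nondegenerate, then every layered NARX network that simulates $\mathcal F$ on a rich set has at least $N$ lines. $\square$

This is optimal, since $\mathcal F$ is itself a layered NARX network with $N$ lines.

**Theorem 2** Suppose that $A$ is invertible and that its conjugates generate the algebra of all complex $N\times N$ matrices. Suppose also that some product of $h\ge1$ conjugates fixes a subspace of dimension $g$ pointwise. Then every NARX network that simulates $\mathcal F$ on a rich set has at least $g/h$ lines. $\square$

The proofs share three steps. We first extend the given simulation to an analytic curve of initial conditions. We then show that the nodes, as functions on this curve, satisfy almost no linear relations. This allows us to replace $\sigma$ by a shift operator in both networks at once, which leaves a problem in linear algebra.

We use two published results.

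**Analytic cell decomposition** [14]. Every set definable in the real field with exponentiation and restricted analytic functions is a finite union of analytic cells. These are definable, connected, real analytic submanifolds.

**Ax's theorem** [2, Theorem 3]. If $f_1,\dots,f_q$, $q\ge1$, are real analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f_1,\dots,f_q,e^{f_1},\dots,e^{f_q})$ has transcendence degree at least $q+1$ over $\mathbb R$.

### 3.1 From a simulation to a linear recurrence

Assume that $A$ is invertible and that $\mathcal N$ simulates $\mathcal F$ on a rich set.

**Lemma 1** There are analytic maps $\xi$ and $\tilde\xi$ on an open interval $I$, with $\xi$ nonconstant, such that the following holds for every $s\in I$. If $\mathcal F$ starts in state $\xi(s)$, $\mathcal N$ starts with tap contents $\tilde\xi(s)$, and the input is constantly $u^*$, then (2) holds. $\square$

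**Proof:** Let $f_t(x,\tilde x)$ be the error $\tilde y(Pt+d)-y(t)$ obtained from initial conditions $(x,\tilde x)$ under the constant input. Each $f_t$ is analytic and definable. Let $Z$ be the set of common zeros of all the $f_t$.

For every analytic cell $C$, the set $Z\cap C$ is a finite union of analytic cells. We show this by induction on $\dim C$. If all $f_t$ vanish on $C$, there is nothing to prove. Otherwise the zero set in $C$ of some $f_t$ has smaller dimension. We decompose it into cells and apply the induction hypothesis.

Hence $Z$ is a finite union of analytic cells. By richness, the coordinate $x$ takes infinitely many values on $Z$. It is therefore nonconstant on some cell, and so on some analytic arc in that cell.

Q.E.D.

From now on both networks start from $(\xi,\tilde\xi)$ with input $u^*$, and we regard every signal as an analytic function on $I$. List the net inputs of all nodes of both networks, at all times, as $v_1,v_2,\dots$. Choose the order so that each $v_j$ is an affine combination of the coordinates of $\xi,\tilde\xi$ and of $\sigma(v_1),\dots,\sigma(v_{j-1})$. Let $\mathcal M$ be the fraction field of the ring of real analytic functions on $I$.

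**Lemma 2** There are a subfield $E\subseteq\mathcal M$, containing $\mathbb R$ and the coordinates of $\xi,\tilde\xi$, and a $\mathbb Q$–subspace $\Lambda\subseteq E$ with the following properties. Call a net input *new* if it is not in $\Lambda$.

i. If $v\in\Lambda$, then $\sigma(v)\in E$.

ii. The functions $\sigma(v)$, with $v$ ranging over the distinct new net inputs up to sign, are linearly independent over $\mathbb R$ modulo $E$.

iii. Some net input of $\mathcal F$ is new. $\square$

**Proof:** Let $E_j$ be the field generated over $\mathbb R$ by the coordinates of $\xi,\tilde\xi$ and by $e^{2v_1},\dots,e^{2v_j}$. Since

$$\sigma(v)=1-\frac{2}{1+e^{2v}}, \tag{3}$$

we have $v_{j+1}\in E_j$. Put

$$\Lambda_j=\mathbb R+\mathbb Qv_1+\dots+\mathbb Qv_j,\qquad \delta_j=\operatorname{trdeg}_{\mathbb R}E_j-\dim_{\mathbb Q}(\Lambda_j/\mathbb R).$$

Ax's theorem gives $\delta_j\ge0$. If $v_j\in\Lambda_{j-1}$, then $e^{2v_j}$ is algebraic over $E_{j-1}$, so $\delta_j=\delta_{j-1}$. Otherwise $\delta_j\le\delta_{j-1}$, with equality exactly when $e^{2v_j}$ is transcendental over $E_{j-1}$. Thus $\delta_j$ is constant from some index $J$ on. Let $\Lambda=\Lambda_J$, and let $E$ be the relative algebraic closure of $E_J$ in $\mathcal M$. Then $e^{2v}\in E$ for $v\in\Lambda$, which proves (i).

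For (ii), let $g_1,g_2,\dots$ be those $v_j$ with $j>J$ and $v_j\notin\Lambda_{j-1}$. By the choice of $J$, the $e^{2g_l}$ are algebraically independent over $E$. Suppose that a nonempty finite sum $\sum_i a_i\sigma(f_i)$ lies in $E$, where the $a_i$ are nonzero reals and the $f_i$ are new net inputs, distinct up to sign. For a suitable positive integer $D$,

$$f_i=f_i^0+\frac1D\sum_l p_{il}\,g_l,$$

where $f_i^0\in\Lambda$ and $p_i=(p_{il})_l$ is a nonzero integer vector. Put $\gamma_i=e^{2f_i^0}\in E$ and $\rho_l=e^{2g_l/D}$. By (3),

$$\sum_i\frac{a_i}{1+\gamma_i\prod_l\rho_l^{p_{il}}}=f\quad\text{for some } f\in E.$$

The $\rho_l$ are algebraically independent over $E$, so this is an identity of rational functions in them.

Choose an integer vector $\nu$ that is not orthogonal to any $p_i$ or to any nonzero $p_i\pm p_j$. Replacing $(a_i,f_i)$ by $(-a_i,-f_i)$ where necessary, we may assume that every $n_i=p_i\cdot\nu$ is positive. The substitution $\rho_l=\tau^{\nu_l}$ gives

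$$\sum_i\frac{a_i}{1+\gamma_i\tau^{n_i}}=f,$$

and the pairs $(\gamma_i,n_i)$ are distinct. Evaluate the coefficients at a point of $I$ where $f$ is finite and distinct $\gamma_i$ have distinct values. These values are positive.

Take $i$ with $n_i$ maximal. The $i$th term has a pole at the point of modulus $\gamma_i^{-1/n_i}$ and argument $\pi/n_i$. Terms with a smaller exponent have no pole of this argument. Other terms with the same exponent have no pole of this modulus. So the sum is not constant in $\tau$, a contradiction.

For (iii), let $v(t)=Ax(t)+bu^*+c$. The transition map of $\mathcal F$ is injective and $\xi$ is nonconstant, so $v(t)$ is nonconstant for every $t$. Let $q_s$ be the dimension over $\mathbb Q$, modulo constants, of the span of the coordinates of all $v(t)$ with $t\ge s$.

If no net input of $\mathcal F$ is new, then $1\le q_s<\infty$ for all $s$. The field generated over $\mathbb R$ by the coordinates of $e^{2v(t)}$, $t\ge s$, has transcendence degree at most $q_s$. It contains the coordinates of both $v(t)$ and $e^{2v(t)}$ for $t\ge s+1$. Ax's theorem gives $q_s\ge q_{s+1}+1$ for all $s$, which is impossible.

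Q.E.D.

Let $K$ be the field generated over $\mathbb Q$ by the weights of both networks. It is finitely generated, so every embedding of one of its subfields into $\mathbb C$ extends to $K$. All signals lie in the $K$–vector space $V=E+\sum_jK\sigma(v_j)$. Fix a new net input $v^*$ of $\mathcal F$.

**Lemma 3** For any sequence of embeddings $\varphi_0,\varphi_1,\dots$ of $K$ into $\mathbb C$, there are additive maps $T_0,T_1,\dots:V\to\mathbb C$ that vanish on $E$ and satisfy

$$T_n(af)=\varphi_n(a)T_n(f),\qquad T_{n+1}(\sigma(v))=T_n(v) \tag{4}$$

for all $a\in K$, $f\in V$ and net inputs $v$. Moreover, $T_0(\sigma(v))$ is $\pm1$ if $v=\pm v^*$ and $0$ otherwise, and $T_n$ depends only on $\varphi_0,\dots,\varphi_n$. $\square$

**Proof:** By Lemma 2, the $\sigma(v)$ with $v$ new, taken up to sign, form a $K$–basis of $V/E$. Define $T_0,T_1,\dots$ in turn on this basis by the stated values, and extend by the first rule in (4). The choice of signs does not matter, because $\sigma$ is odd. If $v\in\Lambda$, both sides of the second rule are zero.

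Q.E.D.

We apply these maps to both networks. Over the field $\mathbb F=\mathbb C((z))$ of formal Laurent series, define

$$X_n=\sum_{t\ge0}T_n(x(t+1))z^{Pt},\qquad W_n=\sum_{k\ge0}T_n(w(k))z^k,\qquad Y_n=\sum_{k\ge0}T_n(\tilde y(k))z^k .$$

Inputs, biases and initial conditions lie in $E$ and disappear. Thus (1) and (4) give

$$X_{n+1}=z^P\varphi_n(A)X_n. \tag{5}$$

The series $X_0$ is nonzero, is independent of the embeddings, and has coefficients in $\{-1,0,1\}^N$.

Let $r\ge1$ bound the number of nodes in $\Psi$ and in $\Phi$. Apply (4) along each path from a value of $\Psi$ or $\Phi$ back to a tap. Each node on the path lowers the index $n$ by one, and each unit of delay contributes a factor $z$. Hence, for $n\ge r$,

$$W_n=\sum_{j=0}^rH_jW_{n-j},\qquad Y_n=\sum_{j=0}^rC_jW_{n-j}. \tag{6}$$

The $m\times m$ matrix $H_j$ and the row $C_j$ collect the paths through exactly $j$ nodes. Their entries are polynomials in $z$, and they depend on $n$ only through $\varphi_{n-r},\dots,\varphi_n$. Every $H_j$ is divisible by $z$, so $\mathrm{Id}-H_0$ is invertible over $\mathbb F$.

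Put $n_0=r(d+1)$. For $k<d$, the signal $\tilde y(k)$ is obtained from elements of $E$ by at most $rd$ nested applications of $\sigma$. Thus $T_n(\tilde y(k))=0$ for $k<d$ and $n\ge n_0$. Selecting the times $k\equiv d \pmod P$ and using (2), we obtain

$$(X_n)_1=\frac1P\sum_{\zeta^P=1}(\zeta z)^{-d}\,Y_n(\zeta z)\qquad(n\ge n_0). \tag{7}$$

Each substitution $z\mapsto\zeta z$ is an automorphism of $\mathbb F$ that fixes $z^P$. This is why the bounds will not depend on the slowdown.

### 3.2 Layered networks

**Proof of Theorem 1:** Take every $\varphi_n$ to be the inclusion. All paths through $\Psi$ contain exactly $L$ nodes, so (6) reads $W_n=H(z)W_{n-L}$. Let $\chi(z,\lambda)=\det(\lambda\,\mathrm{Id}-H(z))$, which has degree $m$ in $\lambda$. Let $S$ be the shift $n\mapsto n+L$ on sequences.

By the Cayley–Hamilton theorem, $\chi(z,S)$ annihilates $W_n$ for large $n$, and hence also $Y_n$. By (7), the operator $\prod_\zeta\chi(\zeta z,S)$ annihilates $(X_n)_1$ for large $n$.

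On the other hand, (5) gives

$$(X_n)_1=\sum_{i=1}^N\beta_i\,(\alpha_iz^P)^n .$$

Here $\beta_i$ is the first coordinate of a right eigenvector for $\alpha_i$, multiplied by the product of a left eigenvector with $X_0$. Both factors are nonzero by Definition 3(ii). The $\alpha_iz^P$ are distinct and nonzero, so the corresponding geometric sequences are linearly independent. It follows that each $(\alpha_iz^P)^L$ is a root of $\chi(\zeta z,\cdot)$ for some $\zeta$.

Substituting $\zeta^{-1}z$ for $z$ shows that $(\alpha_iz^P)^L$ is a root of $\chi(z,\cdot)$ itself. These $N$ roots are distinct by Definition 3(i), so $m\ge N$.

Q.E.D.

For example, take $A=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, $b=(1,0)^{\mathsf T}$ and $c=x(0)=0$, with input $1,0,0,\dots$. The matrix is nondegenerate. The state $x(1)$ never recurs, since $x_2$ is positive afterwards. By injectivity the trajectory is infinite. Therefore the single sequence

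$$y(t)=\tanh\big(y(t-1)+\tanh y(t-2)\big),\qquad y(-1)=0,\quad y(0)=\tanh1,$$

cannot be produced from this input by any layered NARX network with one line, at any slowdown.

### 3.3 Networks with skip connections

**Proof of Theorem 2:** Let $B=\theta_h(A)\cdots\theta_1(A)$ be the given product, with the $\theta_i$ extended to $K$. Regard embeddings of $K$ as letters, and let $\omega$ be the word $\theta_1\cdots\theta_h$. Call a word $\pi=\varphi_0\cdots\varphi_{n-1}$ *closed* if it ends in $\omega^{n_0}$. For such a word put

$$X(\pi)=X_n\in\mathbb F^N,\qquad s(\pi)=(W_{n-r},\dots,W_{n-1})\in\mathbb F^{mr}.$$

Both are determined by $\pi$.

Let $\Gamma$ consist of $\omega$ and of all words $\varphi\,\omega^{n_0}$, where $\varphi$ is a letter. Appending $\gamma\in\Gamma$ to a closed word gives a closed word. All closed words have the same last $r$ letters. Hence (5) and (6) provide matrices $B_\gamma$ and $M_\gamma(z)$, independent of $\pi$, such that

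$$X(\pi\gamma)=B_\gamma X(\pi),\qquad s(\pi\gamma)=M_\gamma(z)\,s(\pi).$$

Up to powers of $z$, the $B_\gamma$ are $B$ and the matrices $B^{n_0}\varphi(A)$. Since $B^{-1}$ is a polynomial in $B$, they generate all $N\times N$ matrices over $\mathbb F$. So they act irreducibly on $\mathbb F^N$.

Let $U$ be the span, over all closed $\pi$, of the vectors

$$\Big(X(\pi),\ \big(s(\pi)|_{z\mapsto\zeta z}\big)_{\zeta^P=1}\Big)\in\mathbb F^N\oplus\bigoplus_{\zeta^P=1}\mathbb F^{mr}.$$

It is invariant under each $B_\gamma\oplus\bigoplus_\zeta M_\gamma(\zeta z)$. Its projection to $\mathbb F^N$ is nonzero and invariant, and is therefore onto.

Take the letter after $\pi$ to be $\theta_1$. Then (6) and (7) express the first coordinate of $X(\pi)$ as a fixed linear function of the vectors $s(\pi)|_{z\mapsto\zeta z}$. The invariant subspace $U\cap(\mathbb F^N\oplus0)$ thus lies in a hyperplane of $\mathbb F^N$, so it is zero. Consequently the irreducible representation $\mathbb F^N$ is a quotient of a subrepresentation of $\bigoplus_\zeta\mathbb F^{mr}$. By the Jordan–Hölder theorem, it is a quotient of a subrepresentation of a single summand.

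The matrix $B_\omega=z^{Ph}B$ has an eigenspace of dimension at least $g$ for the eigenvalue $\mu=z^{Ph}$. The dimension of an eigenspace cannot increase on passing to an invariant subspace. The same holds for a quotient, because the kernel and cokernel of a square matrix have equal dimension. So some $M_\omega(\zeta z)$, and therefore $M_\omega(z)$, has a $\mu$–eigenspace of dimension at least $g$.

Finally, use a vector of this eigenspace as initial data for the recurrence (6), with the periodic sequence of letters $\omega\omega\cdots$. The resulting solution satisfies $W_{n+h}=\mu W_n$ throughout, including on its initial data. Since $\mu\ne0$, the solution is determined by $h$ consecutive terms, each of which lies in $\mathbb F^m$. Hence $g\le hm$.

Q.E.D.

For almost all weights this bound is sharp.

**Corollary 1** Let the entries of $A$ be algebraically independent over $\mathbb Q$, let $b\ne0$, and let $x(0)\in(-1,1)^N$. The least number of lines of a NARX network that simulates $\mathcal F$, on binary or on real inputs, is $\lceil N/2\rceil$. This number is attained with $P=1$ and $d=0$. $\square$

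**Proof:** Every matrix with algebraically independent entries is a conjugate of $A$. This includes $A$ with $1$ added to any one entry, so the conjugates generate all matrices. It also includes $A^{-1}$, whose entries generate the same field as those of $A$. Theorem 2 applies to the product $A^{-1}A$, with $h=2$ and $g=N$.

For the construction, let $m=\lceil N/2\rceil$. Split $x=(x',x'')$ with $x'\in\mathbb R^m$, and split $A$, $b$ and $c$ accordingly. The $m\times(N-m)$ block $A_{12}$ has full column rank, so $A_{22}=QA_{12}$ for some $Q$. Feed back

$$w(t)=A_{11}x'(t+1)+A_{12}x''(t+1).$$

Then

$$\begin{aligned}
x'(t+1)&=\sigma\big(w(t-1)+b'u(t)+c'\big),\\
x''(t+1)&=\sigma\big(Qw(t-1)+(A_{21}-QA_{11})x'(t)+b''u(t)+c''\big).
\end{aligned}$$

The first equation, one step earlier, supplies $x'(t)$. So $w(t)$ and $y(t)$ are network functions of $w(t-1)$, $w(t-2)$, $u(t)$ and $u(t-1)$. The taps are initialized by $w(-1)=A_{11}x'(0)+A_{12}x''(0)$, $u(-1)=0$ and $w(-2)=\sigma^{-1}(x'(0))-c'$.

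Q.E.D.

## 4 Related Results

### 4.1 Rational weights

A rational matrix is its own only conjugate, so Theorem 2 does not apply to it when $N\ge2$. In this case skip connections can replace saturation entirely.

**Theorem 3** Let $A$ be rational, let $b$ and $c$ be real, and let $x(0)\in(-1,1)^N$. Then a NARX network with one line, whose output is that line, simulates $\mathcal F$ on all real inputs with slowdown $6(N+2)^2$. $\square$

**Proof:** A tanh node cannot be switched off. However, the combination $\sigma(f+g)-\sigma(f)-\sigma(g)$ vanishes whenever $f$ or $g$ does. We first show that, up to terms of this kind and input terms, all states obey one common recurrence. We then place the states on the line so that the remaining terms act only at the intended times.

*Gates.* Fix a finite list $\xi$ of variables, and let $\mathcal V$ be the vector space of scalar network functions of $\xi$ that vanish at $0$. A *gate* is a network function $G(\xi,\xi')$ of two copies of the list such that $G(\xi,0)=G(0,\xi')=0$. The functions $G(\xi,\xi)$ form a subspace $\mathcal G\subseteq\mathcal V$. Write $\equiv$ for congruence modulo $\mathcal G$. For $f,g\in\mathcal V$,

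$$f\equiv g\ \Rightarrow\ \sigma(f)\equiv\sigma(g),\qquad\qquad\sigma(f+g)\equiv\sigma(f)+\sigma(g). \tag{8}$$

For the first statement, if $f-g=G(\xi,\xi)$, use the gate $\sigma(g(\xi)+G(\xi,\xi'))-\sigma(g(\xi))$. For the second, use $\sigma(f(\xi)+g(\xi'))-\sigma(f(\xi))-\sigma(g(\xi'))$. Thus $\sigma$ induces an additive, and hence $\mathbb Q$–linear, map on $\mathcal V/\mathcal G$. On $N$–tuples this map commutes with the rational matrix $A$.

*A common recurrence.* Set $x(t)=0$ and $u(t)=0$ for $t<0$. Let $e(t)=1$ for $t\ge-1$ and $e(t)=0$ otherwise, and put

$$\kappa(t)=\sigma^{-1}(x(0))\,\big(e(t)-e(t-1)\big)+c\,e(t-1).$$

Then $x(t+1)=\sigma(Ax(t)+bu(t)+\kappa(t))$ for every integer $t$. Let $M=N+2$, and write $s_0,\dots,s_{M-1}$ for the signals $x_1,\dots,x_N,u,e$.

Let the variables $\xi$ stand for the values of these signals at times $t-1,\dots,t-N-1$. Let $f^{(0)}\in\mathcal V^N$ be the variables standing for $x(t-N)$. Iterating the state equation gives $f^{(1)},\dots,f^{(N)}\in\mathcal V^N$, whose values along any trajectory are $x(t-N+1),\dots,x(t)$. Write $\sigma^n$ for the $n$th iterate of $\sigma$. By (8) and induction,

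$$f^{(n)}\equiv A^n\sigma^n(f^{(0)})+(\text{terms in the }u\text{–variables})+(\text{terms in the }e\text{–variables}).$$

Let $\sum_{n=0}^Np_n\lambda^n$, with $p_N=1$, be the characteristic polynomial of $A$. Its coefficients are rational. By the Cayley–Hamilton theorem, the terms in $f^{(0)}$ cancel from $\sum_np_n\sigma^{N-n}(f^{(n)})$ modulo $\mathcal G$.

Put $R(a_1,\dots,a_N)=-\sum_{j=1}^Np_{N-j}\sigma^j(a_j)$. We conclude that, for $i<N$ and every integer $t$,

$$s_i(t)=R\big(s_i(t-1),\dots,s_i(t-N)\big)+G_i\big(\xi(t),\xi(t)\big)+\psi_i(t)+\eta_i(t). \tag{9}$$

Here $\xi(t)$ is the value of the list along the trajectory, $G_i$ is a gate, and $\psi_i(t)$ is a fixed network function of $u(t),\dots,u(t-N)$. The sequence $\eta_i(t)$ does not depend on the input and is constant for $t\ge N$.

Equation (9) also holds for the signal $u$, with $G_i=\eta_i=0$ and $\psi_i$ defined by the equation. Likewise it holds for $e$, with $G_i=\psi_i=0$ and $\eta_i$ defined by the equation.

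Now extend the list $\xi(t)$ back to time $t-M$, and subtract (9) at $t-1$ from (9) at $t$. For $t\ge0$, the difference $\eta_i(t)-\eta_i(t-1)$ is a linear combination of the unit impulses

$$\iota_j(t)=e(t-j-1)-e(t-j-2),\qquad 0\le j\le N.$$

As these take only the values $0$ and $1$,

$$\iota_j(t)=\frac{\sigma(2\iota_j(t))-2\sigma(\iota_j(t))}{\sigma(2)-2\sigma(1)}.$$

By (8), the right side is the value of an element of $\mathcal G$. We obtain gates $G_i^*$ such that, for $t\ge0$,

$$s_i(t)=R^*\big(s_i(t-1),\dots,s_i(t-N-1)\big)+G_i^*\big(\xi(t),\xi(t)\big)+\psi_i(t)-\psi_i(t-1), \tag{10}$$

where $R^*(a_1,\dots,a_{N+1})=a_1+R(a_1,\dots,a_N)-R(a_2,\dots,a_{N+1})$. Note that $R^*(0)=0$.

*The line.* Let $P=6M^2$. The line will carry every signal twice in each period:

$$w(Pt+i)=w(Pt+2M^2+Mi)=s_i(t)\quad(0\le i<M),\qquad w(k)=0\ \text{ at all other times}. \tag{11}$$

For an integer $k$, define two lists, indexed by $0\le i<M$ and $1\le j\le M$:

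$$\xi^1[k]=\big(w(k+i-Pj)\big),\qquad \xi^2[k]=\big(w(k+2M^2+Mi-Pj)\big).$$

Under (11), both lists equal $\xi(t)$ when $k=Pt$. We claim that at least one of them is zero when $P\nmid k$. Let $\bar k\in[-3M^2,3M^2)$ be the residue of $k$ modulo $P$.

- If $\xi^1[k]\ne0$, then $|\bar k|<M$ or $2M^2-M<\bar k<3M^2$.
- If $\xi^2[k]\ne0$, then $\bar k$ is a multiple of $M$ with $|\bar k|<M^2$, or $-3M^2<\bar k<-2M^2+M$.

Only $\bar k=0$ meets both conditions, which proves the claim.

Let $\psi_i[k]$ be the function $\psi_i$ applied to $\tilde u(k),\tilde u(k-P),\dots,\tilde u(k-NP)$. Its value is $\psi_i(\lfloor k/P\rfloor)$. The NARX network is

$$\begin{aligned}
w(k)={}&R^*\big(w(k-P),\dots,w(k-(N+1)P)\big)\\
&+\sum_{i=0}^{M-1}\ \sum_{p\in\{i,\,2M^2+Mi\}}\Big[G_i^*\big(\xi^1[k-p],\xi^2[k-p]\big)+\psi_i[k-p]-\psi_i[k-p-1]\Big].
\end{aligned}$$

It reads only earlier values of $w$, and present or earlier inputs. Initialize the input taps to zero and the feedback taps by (11). These initial values do not depend on the input.

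Suppose that (11) holds before time $k\ge0$. The bracket indexed by $(i,p)$ vanishes unless $k\equiv p\pmod P$. If $k$ is congruent to none of the positions $p$, then the first term vanishes too, and $w(k)=0$. If $k=Pt+p$, the rule reduces to (10) and gives $w(k)=s_i(t)$. By induction, (11) holds at all times. In particular, $w(Pt+P)=x_1(t+1)=y(t)$.

Q.E.D.

The proof uses only that $\sigma(0)=0$, that $\sigma(2)\ne2\sigma(1)$, and that $x(0)$ is in the range of $\sigma$. Theorem 3 therefore holds for every activation function with these properties.

### 4.2 A single square root

Theorem 3 already fails over a quadratic field.

**Corollary 2** For every even $N$ there is an invertible matrix $A$ over $\mathbb Q(\sqrt2)$ such that every NARX network that simulates $\mathcal F$ on a rich set has at least $N/2$ lines. $\square$

**Proof:** Let $N=2n$, let $D=\operatorname{diag}(2n+1,\dots,3n)$, and let $J$ be the $n\times n$ matrix of ones. The symmetric matrices $Y_\pm=D\pm\sqrt2J$ have all eigenvalues greater than $1$. Put

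$$Q=\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\ \sqrt2\,\mathrm{Id}&-\sqrt2\,\mathrm{Id}\end{pmatrix},\qquad
\Delta_+=\begin{pmatrix}0&\mathrm{Id}\\0&Y_+\end{pmatrix},\qquad
\Delta_-=\begin{pmatrix}Y_-&0\\ \mathrm{Id}&0\end{pmatrix}.$$

The matrix $A=\mathrm{Id}+Q\Delta_+Q^{-1}$ is invertible and fixes a subspace of dimension $n$ pointwise. Changing the sign of $\sqrt2$ exchanges the block columns of $Q$, so the other conjugate of $A$ is $\mathrm{Id}+Q\Delta_-Q^{-1}$.

Let $U\ne0$ be a subspace invariant under $\Delta_+$ and $\Delta_-$, and let $U_1,U_2$ be its projections to the two blocks. We have $\Delta_+(p,q)=(q,Y_+q)$ and $\Delta_-(p,q)=(Y_-p,p)$. Hence $U_1=U_2$, and this space is invariant under $Y_\pm$, and so under $D$ and $J$. Invariance under $D$ makes it a coordinate subspace. Invariance under $J$ then makes it all of $\mathbb C^n$.

Thus $U$ contains the ranges of $\Delta_+$ and $\Delta_-$. These meet only in $0$, since $Y_-Y_+q=q$ forces $q=0$. So $U=\mathbb C^N$. By Burnside's theorem the conjugates generate all matrices, and Theorem 2 applies with $h=1$ and $g=n$.

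Q.E.D.

### 4.3 Asymptotic simulation

In system identification one usually discards a transient and measures the mean square error under a random test signal. The lower bounds persist in this setting.

**Corollary 3** Let $b\ne0$, and suppose that $\mathcal N$ has fewer lines than Theorem 1 or Theorem 2 requires. Suppose that its taps stay in one bounded set for all binary inputs, as they always do if $\mathcal N$ is layered. Then for every $P$ and $d$ there is $\delta>0$ such that, for independent fair bits $u(t)$, almost surely

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\big(\tilde y(Pt+d)-y(t)\big)^2\ge\delta. \qquad\square$$

**Proof:** Let $C$ be the compact closure of the set of joint states of the two networks at the starts of periods, under binary inputs. The lower bounds hold for all initial conditions. So from each point of $C$, some finite binary word produces a nonzero error. By continuity and compactness, there are $\ell$ and $\epsilon>0$ such that from each point of $C$ some word of length $\ell$ produces an error of size at least $\epsilon$.

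Divide the input into blocks of length $\ell$. Conditionally on the past, each block contains such an error with probability at least $2^{-\ell}$. The strong law for bounded martingale differences gives the result with $\delta=2^{-\ell}\epsilon^2/\ell$.

Q.E.D.

## 5 Conclusion

With a BOSS activation function, time can be exchanged for feedback until one line remains [11]. With the logistic sigmoid or tanh, this exchange is impossible for almost every network. An MLP needs all $N$ lines, and a general feedforward network needs $\lceil N/2\rceil$, however slowly it runs. The exchange becomes possible again when the recurrent weights are rational and connections may skip layers.

Our lower bounds concern real–valued outputs, reproduced exactly or with vanishing mean square error. They do not exclude approximation to a prescribed positive tolerance, since $\delta$ in Corollary 3 depends on $\mathcal N$. Nor do they exclude Turing universality in the sense of [6].

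Two questions remain. First, can a layered sigmoid NARX network with one line reproduce the *sign* of the output of every fully connected sigmoid network on binary inputs, with constant slowdown? Second, can the slowdown in Theorem 3 be made linear in $N$?

## References

[1] F. Albertini and E.D. Sontag. Identifiability of discrete–time neural networks. In *Proceedings of the European Control Conference*, 1993.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] M. Dehn. Ueber den Rauminhalt. *Mathematische Annalen*, 55:465–478, 1901.

[4] M. Emami, M. Sahraee-Ardakan, S. Rangan, and A.K. Fletcher. Input–output equivalence of unitary and contractive RNNs. arXiv:1910.13672, 2019.

[5] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

[6] J. Kilian and H.T. Siegelmann. The dynamic universality of sigmoidal neural networks. *Information and Computation*, 128(1):48–56, 1996.

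[7] J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42(5):879–890, 2010.

[8] I.J. Leontaritis and S.A. Billings. Input–output parametric models for non–linear systems, Part I. *International Journal of Control*, 41(2):303–328, 1985.

[9] A.U. Levin and K.S. Narendra. Control of nonlinear dynamical systems using neural networks, Part II: Observability, identification, and control. *IEEE Transactions on Neural Networks*, 7(1):30–42, 1996.

[10] R. Magen, N. Joshi, and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain–of–thought. arXiv:2610.17283, 2026.

[11] H.T. Siegelmann, B.G. Horne, and C.L. Giles. Computational capabilities of recurrent NARX neural networks. Technical Report UMIACS–TR–95–12, University of Maryland, 1995. Also in *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 27(2):208–215, 1997.

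[12] F. Stelzer and S. Yanchuk. Emulating complex networks with a single delay differential equation. arXiv:2012.12222, 2020.

[13] H.J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input–output map. *Neural Networks*, 5(4):589–593, 1992.

[14] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

[15] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021. arXiv:2006.11727.
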